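\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[noadjust]{cite}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{{\sf T}}
\newcommand{\E}{{\sf E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\nf}[1]{\|#1\|_{*}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the uncomputability of the optimal long-block precoding rate in linear vector Gaussian channels with arbitrary finite constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest mutual information per symbol that a linear precoder can achieve over arbitrarily many uses of a known, memoryless, single-user real vector Gaussian channel, when the symbols are independent and uniform on a finite real constellation. We prove that approximating this rate, given the channel, the constellation and the accuracy, is Turing equivalent to the halting problem. This holds at every fixed positive rational SNR, for diagonal channels of unrestricted size whose gains lie in any fixed neighborhood of one. Hence no computable single-letter formula covers all channels and constellations, and there is no computable bound on the block length needed to approach the optimum. The difficulty lies in the right singular vectors of the precoder. For nearly Gaussian inputs they minimize a polynomial energy, and we show that this energy can encode the undecidable games of Bowen, Chapman and Vidick. The constellation is part of the instance: no claim is made for a fixed one such as BPSK.
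\end{abstract}

\section{Introduction}

With Gaussian signaling, the best linear precoder for a vector Gaussian channel is given by waterfilling. With discrete signaling, the best power allocation over parallel channels is known \cite{ltv}, but mixing the symbols can do better \cite{prv}. Payar\'o and Palomar \cite{pp} split the design along the singular value decomposition of the precoder. They identified the left singular vectors, reduced the singular values to a concave program, and left the right singular vectors open. As evidence that this last factor is the hard one, they proved NP-hardness of a related minimum distance problem with an unstructured set of difference vectors.

Later work has produced iterative algorithms \cite{xzd} and two kinds of structured design. One mixes the subchannels in pairs or small groups \cite{mvhc,ka}. The other spreads each symbol over a long block \cite{ypxk,lchz}, and the replica method then predicts a single-letter expression for the rate. It is natural to ask how large the groups must be to come close to the best linear precoder, and which formula gives the best rate over long blocks.

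We show that, for arbitrary constellations, neither question has a computable answer. Our contributions are the following.
\begin{enumerate}
\item The optimal long-block rate is as hard to approximate as the halting problem, even for i.i.d.\ scalar symbols and nearly flat diagonal channels (Theorem~\ref{thm:main}). The channel size, the constellation and the accuracy are part of the input.
\item In the same setting there is no computable single-letter formula and no computable sufficient block length. Uncomputability also holds for single-antenna precoded OFDM.
\item For nearly Gaussian inputs, the leading term of the gap to capacity is a minimum energy over the right singular vectors, with an explicit error independent of the dimension (Proposition~\ref{prp:gap}).
\end{enumerate}

Capacity is known to be uncomputable for channels with memory \cite{epg}, Gaussian networks \cite{net} and quantum channels \cite{qcap}. Here there is one classical memoryless link, whose capacity is elementary. Our source of undecidability is a theorem of Bowen, Chapman and Vidick \cite{bcv}, which strengthens ${\sf MIP}^*={\sf RE}$ \cite{mip}. The idea of turning their games into fixed point counts of permutations comes from \cite{bclv}. Hermite perturbations of Gaussian inputs were used for network problems in \cite{az}. Lemma~\ref{lem:bound} exploits the known fact that polynomials with nonnegative coefficients have essentially arbitrary shape on $[-1,0]$ \cite{nw}.

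\emph{Formalism:} A program with a real value receives a rational accuracy along with its parameters and returns a rational number within that accuracy of the value. We write ${\tt A}\to{\tt B}$ if some algorithm computes ${\tt A}$ by calling ${\tt B}$, with no limit on running time. The program ${\tt Halt}$ decides whether a Turing machine halts. For an $N\times N$ matrix, $\tr\mb X=\Tr\mb X/N$ and $\nf{\mb X}^2=\tr\mb X^\T\mb X$. A \emph{contraction} is a real symmetric matrix of operator norm at most one. The quadratic Wasserstein distance is $W_2$, and logarithms are natural.

\section{Signal model}

Let $\mb H=\operatorname{diag}(h_1,\dots,h_m)$ with $h_i>0$. Over $k$ channel uses, with $N=mk$, the receiver observes
\begin{equation}\label{eq:model}
\mb y=(\mb I_k\otimes\mb H)\,\mb P\mb s+\mb z .
\end{equation}
The noise $\mb z\in\mathbb R^N$ is standard Gaussian and $\mb P\in\mathbb R^{N\times N}$ is the precoder. The entries of $\mb s$ are i.i.d.\ with a law $P_s$ of zero mean and unit variance. We call $P_s$ a \emph{constellation} if it is, in addition, uniform on a finite set of rational numbers. The power per symbol is $\rho$. This is the model of \cite{pp} for the channel $\mb I_k\otimes\mb H$.

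\section{Problem definition and main result}

The optimal rate with blocks of $k$ channel uses is
\[
R_k(\mb H,P_s)=\max_{\Tr\mb P\mb P^\T\le N\rho}\ \frac1N I(\mb s;\mb y).
\]
Block diagonal precoders show that $kR_k$ is superadditive, so
\[
R(\mb H,P_s):=\lim_{k\to\infty}R_k=\sup_kR_k
\]
exists. Fix, for the rest of the paper, any rational numbers $\rho>0$ and $\eta\in(0,1)$.

\begin{dfn}
The program ${\tt MaxRate}(\mb H,P_s)$ has value $R(\mb H,P_s)$. Its parameters are a diagonal matrix of any size with rational gains in $(1-\eta,1+\eta)$ and a constellation.
\end{dfn}

\begin{thm}\label{thm:main}
${\tt Halt}\to{\tt MaxRate}$ and ${\tt MaxRate}\to{\tt Halt}$. In particular, no algorithm computes ${\tt MaxRate}$.
\end{thm}

The second reduction is immediate. Each $R_k$ is the maximum of a computable continuous function on a ball, so it is computable, and ${\tt Halt}$ decides whether some $R_k$ exceeds a given rational. The first reduction occupies Sections~\ref{sec:near}--\ref{sec:red}.

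\begin{cor}\label{cor:main}
No algorithm does either of the following on all instances of ${\tt MaxRate}$:
\begin{enumerate}
\item given a rational $\epsilon>0$, output $k$ with $R_k\ge R-\epsilon$;
\item list rational upper bounds on $R$ whose infimum is $R$.
\end{enumerate}
Any precoding scheme whose limiting rate can be computed from the instance is strictly suboptimal on some instance.
\end{cor}
\begin{IEEEproof}
Otherwise $R$ could be computed, using in the first two cases the computable lower bounds $R_k$.
\end{IEEEproof}

In particular, $R$ has no single-letter characterization in the computable sense discussed in \cite{korner}. This excludes any finite nest of maxima and minima of computable functions over bounded boxes, even if the functions and the dimensions are computed from the instance.

\begin{cor}\label{cor:ofdm}
Consider a single-antenna channel with a finite symmetric rational impulse response, whose frequency response lies in $(1-\eta,1+\eta)$, acting by cyclic convolution on blocks of $2^j$ samples. The optimal precoded mutual information per symbol converges as $j\to\infty$. No algorithm computes the limit from the taps and the constellation.
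\end{cor}
\begin{IEEEproof}
Raising one gain from $h$ to $h'$ amounts to reducing one noise variance. This does not increase the output entropy and lowers the noise entropy by $\log(h'/h)$, so the mutual information grows by an amount in $[0,\log(h'/h)]$. Let $d$ be the $W_1$ distance between the distributions of the log-gains of two channels. Then their values of $R_1$ differ by at most $d$ if they have equal size. By replication, so do their values of $R$, for any sizes.

The circulant matrices are orthogonally diagonalizable, and their eigenvalue distributions converge to the distribution of the frequency response. Comparing with diagonal channels whose size is a power of two shows that the rates form a Cauchy sequence, with limit within $d$ of $R(\mb H,P_s)$ for every $\mb H$. Given $\mb H$, rational approximations of the Fej\'er means of an even step function give admissible filters with $d$ as small as desired. Now apply Theorem~\ref{thm:main}.
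\end{IEEEproof}

\begin{rem}
The condition $\eta>0$ is necessary. For $\mb H=\mb I$, the mutual information is concave in $\mb P^\T\mb P$ \cite{xzd}, so averaging over permutations gives an optimum of the form $a\mb I+a'\mb 1\mb 1^\T$ with $a\le\rho N/(N-1)$. The rank one term adds at most $\frac12\log(1+N\rho)$. Hence $R=I(s;\sqrt\rho\,s+z)$.
\end{rem}

\section{Nearly Gaussian regime}\label{sec:near}

For an $N\times N$ matrix $\mb B$ define the \emph{energy}
\[
\Phi_f(\mb B)=\frac1N\sum_{x,y=1}^Nf(B_{xy}),
\]
and write $\Phi_j$ when $f(t)=t^j$. Let $f(t)=\sum_{j\ge2}f_jt^j$ and let $\mb B,\mb B'$ be contractions. Their entries lie in $[-1,1]$ and their rows have norm at most one. Since $|t^j-t'^j|\le j|t-t'|(|t|+|t'|)$ on $[-1,1]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\begin{split}
|\Phi_f(\mb B)|&\le\textstyle\sum_j|f_j|,\\
|\Phi_f(\mb B)-\Phi_f(\mb B')|&\le2\textstyle\sum_jj|f_j|\,\nf{\mb B-\mb B'}.
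\end{split}
\end{equation}

Let $\phi$ be the standard Gaussian density. Take $u\in C^2(\mathbb R)$ with $|u|,|u'|,|u''|\le K$, whose coefficients $\hat u_j$ in the orthonormal Hermite basis vanish for $j=0,1,2$. For $0<\varepsilon\le1/(2K)$, let $P_{\varepsilon,u}$ be the law with density $\phi\,(1+\varepsilon u)$. It has zero mean and unit variance. Put $f_u(t)=\sum_j\hat u_j^2t^j$.

\begin{lem}\label{lem:exp}
Let $P_s=P_{\varepsilon,u}$. For every $\mb A\in\mathbb R^{N\times N}$, with $\mb G=\mb A^\T\mb A$ and $\mb B=\mb G(\mb I+\mb G)^{-1}$,
\[
\Big|\frac{I(\mb s;\mb A\mb s+\mb z)}N-\frac{\log\det(\mb I+\mb G)}{2N}+\frac{\varepsilon^2}2\Phi_{f_u}(\mb B)\Big|
\]
is at most $9K^3\varepsilon^3$.
\end{lem}
\begin{IEEEproof}
Let $\mb C=(\mb I+\mb A\mb A^\T)^{-1/2}\mb A$, so that $\mb C^\T\mb C=\mb B$. For $0<t\le1$ put
\[
\mb y_t=\sqrt t\,\mb C\mb s+(\mb I-t\mb C\mb C^\T)^{1/2}\mb z .
\]
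Then $\mb y_1$ has the law of the whitened output. The mutual information is $\frac12\log\det(\mb I+\mb G)-D$, where $D$ is the relative entropy of $\mb y_1$ from the standard Gaussian law.

Let $\gamma_{\mb y}=\mc N(\sqrt t\,\mb C^\T\mb y,\mb I-t\mb B)$, which would be the posterior for a Gaussian input. The true posterior is proportional to $\prod_x(1+\varepsilon u(s_x))\,d\gamma_{\mb y}$, and its normalizing constant $L_t(\mb y)$ is the density of $\mb y_t$ relative to the standard Gaussian. With functions applied entrywise, differentiation gives
\[
\nabla\log L_t=\varepsilon\sqrt t\,\mb C\mb e,\quad
\mb e(\mb y)=\E\Big\{\frac{u'(\mb s)}{1+\varepsilon u(\mb s)}\,\Big|\,\mb y_t=\mb y\Big\}.
\]
By de Bruijn's identity \cite{bgl},
\begin{equation}\label{eq:db}
D=\int_0^1\frac{\E\|\nabla\log L_t(\mb y_t)\|^2}{2t}dt
=\frac{\varepsilon^2}2\int_0^1\E\|\mb C\mb e(\mb y_t)\|^2dt .
\end{equation}

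We use the following consequence of the Talagrand and logarithmic Sobolev inequalities \cite{bgl}. If a law has density proportional to $e^U$ relative to a Gaussian with covariance at most $\mb I$, the $W_2$ distance between them is at most $\sup\|\nabla U\|$. For both the prior and the posterior of $\mb s$, this bound is at most $2\varepsilon K\sqrt N$.

Let $\mb e_0(\mb y)=\int u'\,d\gamma_{\mb y}$, a $K$-Lipschitz map. Dropping the denominator in $\mb e$ costs at most $2\varepsilon K^2\sqrt N$ in norm. Replacing the posterior by $\gamma_{\mb y}$ costs at most the same. So does, in $L^2$, replacing $\mb y_t$ in $\mb e_0(\mb y_t)$ by the output $\mb y^\circ$ of an optimally coupled Gaussian input. Since $\|\mb e\|+\|\mb e_0\|\le3K\sqrt N$,
\[
\big|\E\|\mb C\mb e(\mb y_t)\|^2-\E\|\mb C\mb e_0(\mb y^\circ)\|^2\big|\le18\varepsilon K^3N .
\]
Two conditionally independent samples from $\gamma_{\mb y^\circ}$ are jointly Gaussian and standard, with cross-covariance $t\mb B$. Orthogonality of the Hermite polynomials therefore gives
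\[
\E\|\mb C\mb e_0(\mb y^\circ)\|^2=\sum_{x,y}B_{xy}\sum_jj\hat u_j^2(tB_{xy})^{j-1}.
\]
This integrates to $N\Phi_{f_u}(\mb B)$ over $[0,1]$. Substitute in \eqref{eq:db}.
\end{IEEEproof}

We now optimize the precoder. Put
\[
\nu=\rho+\frac1m\sum_ih_i^{-2},\qquad b_i=1-\frac1{\nu h_i^2},
\]
and write $\mb b=\mb b(\mb H)$. If all $b_i>0$, then $\nu$ is the water level and the capacity per symbol is $C=\frac1{2m}\sum_i\log(\nu h_i^2)$. Define
\begin{equation}\label{eq:e}
e(f,\mb b)=\inf_k\ \min_{\mb V^\T\mb V=\mb I}\Phi_f\big(\mb V(\mb I_k\otimes\operatorname{diag}\mb b)\mb V^\T\big).
\end{equation}
The matrix in \eqref{eq:e} is the matrix $\mb B$ of the waterfilling precoder with right singular vectors $\mb V$.

\begin{prp}\label{prp:gap}
Suppose that all $b_i>0$, and let $f=\sum_{j\ge3}f_jt^j$ be a polynomial with $f_j\ge0$. Then
\begin{multline}\label{eq:gap}
\Big|\frac2{\varepsilon^2}\big(C-R(\mb H,P_{\varepsilon,u})\big)-e(f,\mb b)\Big|\\
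\le\sum_j|\hat u_j^2-f_j|+18K^3\varepsilon+2f'(1)^2\varepsilon^2 .
\end{multline}
\end{prp}
\begin{IEEEproof}
Take $\mb A=(\mb I_k\otimes\mb H)\mb P$. By Lemma~\ref{lem:exp} and \eqref{eq:lip}, the difference $C-I(\mb s;\mb y)/N$ equals
\[
\ell(\mb P)=C-\frac1{2N}\log\det(\mb I+\mb G)+\frac{\varepsilon^2}2\Phi_f(\mb B)
\]
up to $\frac{\varepsilon^2}2\sum_j|\hat u_j^2-f_j|+9K^3\varepsilon^3$. Waterfilling precoders show that $\inf\ell\le\varepsilon^2e(f,\mb b)/2$.

Conversely, take any feasible $\mb P$. List the $N$ gains $h_i$ and the eigenvalues $g_i$ of $\mb G$ in decreasing order. The trace rearrangement inequality gives $\sum_ig_i/h_i^2\le N\rho$, as in \cite[Prop.~1]{pp}. Thus $\zeta_i=(1+g_i)/(\nu h_i^2)$ satisfies $\sum_i\zeta_i\le N$, and the first two terms of $\ell$ sum to
\begin{align*}
-\frac1{2N}\sum_i\log\zeta_i&\ge\frac1{2N}\sum_i(\zeta_i-1-\log\zeta_i)\\
&\ge\frac1{4N}\sum_i\frac{(\zeta_i-1)^2}{\max(1,\zeta_i)^2}.
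\end{align*}
The $i$th eigenvalue of $\mb B$ differs from $b_i$ by $|\zeta_i-1|/(1+g_i)$, and $1+g_i\ge\max(1,\zeta_i)$. Let $\mb B'$ have the eigenvectors of $\mb B$ and the eigenvalues $b_i$, and let $\Delta=\nf{\mb B-\mb B'}$. Then
\begin{align*}
\ell(\mb P)&\ge\Delta^2/4+\tfrac12\varepsilon^2\big(\Phi_f(\mb B')-2f'(1)\Delta\big)\\
&\ge\tfrac12\varepsilon^2e(f,\mb b)-f'(1)^2\varepsilon^4,
\end{align*}
which proves \eqref{eq:gap}.
\end{IEEEproof}

\begin{rem}
Let $f=t^3$ and $\mb b=(b_0+\tau,b_0-\tau)$. Pairing the subchannels so that $\mb B$ has off-diagonal entries $-\tau$ gives energy $b_0^3-\tau^3$. A spreading that makes the diagonal of $\mb B$ constant and its other entries uniformly $o(1)$ gives $b_0^3+o(1)$. Skewed inputs can thus reward a sparse graph in $\mb B$, and our reduction rests on this effect.
\end{rem}

The next lemma allows us to return to finite constellations.

\begin{lem}\label{lem:w2}
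For input laws of zero mean and unit variance,
\[
|R(\mb H,P_s)-R(\mb H,P_s')|\le\rho\max_ih_i^2\;W_2(P_s,P_s').
\]
Constellations are $W_2$-dense among these laws.
\end{lem}
\begin{IEEEproof}
Couple $\mb s$ and $\mb s'$ optimally and independently in each coordinate, and put $\mb x_t=\mb A(\mb s+t(\mb s'-\mb s))$. The gradient of the mutual information with respect to the channel matrix is the channel matrix times the MMSE matrix \cite{pv}. Apply this to the input $(\mb s,\mb s'-\mb s)$ and the channel $(\mb A,t\mb A)$. It shows that $\frac d{dt}I(\mb x_t;\mb x_t+\mb z)$ is the expected inner product of the estimation errors of $\mb x_t$ and $\mb A(\mb s'-\mb s)$. For $0\le t\le1$, its modulus is at most $W_2(P_s,P_s')\Tr\mb G$, and $\Tr\mb G\le N\rho\max_ih_i^2$.

For density, quantize to an even number $L$ of equiprobable points and standardize. The resulting list lies on the sphere $\sum_ix_i=0$, $\sum_ix_i^2=L$. This sphere contains a rational point with entries $\pm1$. By stereographic projection, its rational points with distinct entries are dense.
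\end{IEEEproof}

\section{Matrix moments and the halting problem}\label{sec:mom}

In \eqref{eq:e}, the input law weighs powers of the entries of a matrix, while the channel fixes the traces of its powers. We show that these two kinds of moments can encode a Turing machine.

For a contraction $\mb W$, let $\mb m_r(\mb W)\in[-1,1]^{r+4}$ list the numbers
\[
\frac1N\sum_xW_{xx}^2,\quad\big(\Phi_j(\mb W)\big)_{j=3}^r,\quad\big(\tr\mb W^j\big)_{j\in\{2,4,10,11,13\}}.
\]
Let $\mc K_r$ be the closure of the set of these vectors over all sizes $N$. It is compact, and direct sums show that it is convex. Let $\mc K_r^+$ be the set of vectors obtained from contractions with zero diagonal and nonnegative entries.

\begin{prp}\label{prp:mom}
From a Turing machine $M$ and an integer $l\ge1$ one can compute $r$ and a compact convex polytope $\mc T\subset\mathbb R^{r+4}$, defined with algebraic coefficients, such that:
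\begin{enumerate}
\item if $M$ halts, then $\mc T$ meets $\mc K_r^+$ for every $l$;
\item if $M$ does not halt, then $\mc T\cap\mc K_r=\emptyset$ for all large $l$.
\end{enumerate}
\end{prp}

In the proof, the entry moments and the even traces force the matrix to be close to a covering of a prescribed graph. The two odd traces then evaluate a game on that covering.

\subsection{Covers and their moments}

Let $\Gamma=(\mc V,\mc E)$ be a finite connected simple graph with at least three vertices and girth at least $11$. The elements of $\mc E\cup\mc V$ are \emph{colors}, and the color $v$ is thought of as a loop at $v$. The \emph{star} ${\rm st}(v)$ consists of $v$ and the edges at $v$. A \emph{weighting} assigns numbers $\omega_c\ge0$ to the colors, with sum $1$ on every star.

\begin{dfn}
A \emph{cover} $X$ of $\Gamma$ is a graph on $\mc V\times\{1,\dots,n\}$ consisting of a perfect matching of color $e$ between the fibers over $v$ and $v'$ for each edge $e=vv'$, and a perfect matching of color $v$ inside the fiber over each $v$. Its matrix $\mb X_\omega$ has entry $\sqrt{\omega_c}$ on edges of color $c$ and zero elsewhere.
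\end{dfn}

The rows of $\mb X_\omega$ have unit norm. Its operator norm is at most $\lambda:=1+\max_v\deg v$. Following the matchings around a closed walk $\gamma$ of $\Gamma$ permutes a fiber, and $\fix(\gamma)$ denotes the fraction of fixed points.

The weight of a walk is the product of the matrix entries along it. A closed walk is \emph{erasable} if successive cancellations of backtracking steps make it empty. For a weighted graph, let $T_j$ be the total weight of erasable closed walks of length $j$, over all starting points. The numbers
\[
\alpha_j=\Phi_j(\mb X_\omega),\qquad\beta_j=T_j/N
\]
are the same for all covers and can be computed from $\omega$. In particular, $\alpha_2=\beta_2=1$ and $\beta_4=2-\alpha_4$.

\begin{lem}\label{lem:girth}
Given the matchings for the colors in $\mc E$, there is a cover with the same values $\fix(\gamma)$ for all closed walks of $\Gamma$ and with $\tr\mb X_\omega^j=\beta_j$ for $j\le10$.
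\end{lem}
\begin{IEEEproof}
A free product of groups of order two is residually finite. Hence some finite group $G$ has involutions $(\iota_v)_{v\in\mc V}$ satisfying no nonempty reduced relation of length at most $10$. Take one copy of the given graph for each element of $G$. Let the matching of color $v$ multiply the index of the copy by $\iota_v$.

Consider a cycle of length at most $10$. By the girth of $\Gamma$, it uses a loop color. Its word in the $\iota_v$ is trivial, so two successive loop colors are equal. The part between them projects to a nonempty nonbacktracking walk in $\Gamma$ from a vertex to itself, which again contradicts the girth. So all closed walks of length at most $10$ are erasable.
\end{IEEEproof}

Put $\chi_v=\sum_{c\in{\rm st}(v)}\omega_c^2$. A weighting is \emph{generic} if:
\begin{itemize}
\item the $\omega_c$ are positive and distinct;
\item the only multisets of colors of total weight $1$ are the stars;
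\item $\chi_v\ne\chi_{v'}$ for every edge $vv'$.
\end{itemize}
Rational generic weightings can be recognized by a finite check, and they are dense among all weightings. To see the latter, use $(\omega_e)_{e\in\mc E}$ as free coordinates. If $\sum_cn_c\omega_c=1$ holds identically, then $\sum_vn_v=1$ and $n_{vv'}=n_v+n_{v'}$, so the multiset is a star. The polynomials $\omega_c-\omega_{c'}$ and $\chi_v-\chi_{v'}$ have nonzero affine parts. Near a positive weighting we therefore exclude only finitely many proper algebraic sets.

The fourth trace will force each row to look like a star. An edge of color $vv'$ might still join two rows that both look like ${\rm st}(v)$. The tenth trace detects this.

\begin{lem}\label{lem:ten}
There is a function $\Psi$ on finite multisets with the following property. Consider simple graphs on $N\to\infty$ vertices, of bounded degree, with entries $\sqrt{\omega_{xy}}$ from a fixed finite set. Suppose that $\sum_y\omega_{xy}=1$ for all but $o(N)$ vertices $x$, and put $\chi_x=\sum_y\omega_{xy}^2$. Then
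\[
T_{10}=\sum_x\Psi(\{\omega_{xy}\}_y)-5\sum_{\{x,y\}}\omega_{xy}(\chi_x-\chi_y)^2+o(N),
\]
where the second sum is over the edges.
\end{lem}
\begin{IEEEproof}
Let $F_x(t)$ be the formal generating function of erasable walks at $x$, with $t$ marking half the length. Let $F_{xy}$ count those whose lift to the covering tree avoids the edge from the root towards $y$. Decomposing into excursions,
\[
F_x^{-1}=1-t\sum_y\omega_{xy}F_{yx},\qquad F_{xy}^{-1}=F_x^{-1}+t\omega_{xy}F_{yx}.
\]
Hence $F_x=F_{xy}/(1-t\omega_{xy}F_{xy}F_{yx})$. This identity says that the Bethe functional (cf.\ \cite{mm})
\begin{multline*}
\Theta(F)=-\sum_x\log\Big(1-t\sum_y\omega_{xy}F_{yx}\Big)\\
+\sum_{\{x,y\}}\log(1-t\omega_{xy}F_{xy}F_{yx})
\end{multline*}
is stationary in each variable $F_{yx}$. Differentiating only the explicit $t$ and using the same identity, we get $2t\,d\Theta/dt=\sum_x(F_x-1)$. So the coefficient $[t^5]\Theta(F)$ is $T_{10}/10$.

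Write $F_{xy}=F^0_{xy}+t^2\xi_{xy}+O(t^3)$, with $F^0_{xy}$ of degree at most one. The second derivative of $\Theta$ in the pair $F_{xy},F_{yx}$ is $-t\omega_{xy}+O(t^2)$, and all its other second derivatives are $O(t^2)$. Taylor expansion about the stationary point gives
\begin{equation}\label{eq:bethe}
T_{10}=10\,[t^5]\Theta(F^0)+10\sum_{\{x,y\}}\omega_{xy}\xi_{xy}\xi_{yx}.
\end{equation}
The terms in \eqref{eq:bethe} are bounded and local. Up to $o(N)$ we may thus evaluate them as if every row had unit norm, in which case the recursion gives
\[
F^0_{xy}=1+t(1-\omega_{xy}),\qquad\xi_{xy}=2-3\omega_{xy}+2\omega_{xy}^2-\chi_x .
\]
Now use $2\xi_{xy}\xi_{yx}=\xi_{xy}^2+\xi_{yx}^2-(\chi_x-\chi_y)^2$. Apart from the last square, each term of \eqref{eq:bethe} then depends only on the weights at one vertex. Collecting these terms defines $\Psi$.
\end{IEEEproof}

\begin{lem}\label{lem:rigid}
Let $\omega$ be generic and $r=2(|\mc E|+|\mc V|)+2$. Suppose that a sequence of real symmetric matrices $\mb Y$ of norm at most $\lambda$ satisfies
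\begin{equation}\label{eq:target}
\begin{gathered}
\frac1N\sum_xY_{xx}^2\to0,\qquad\Phi_j(\mb Y)\to\alpha_j\ \ (3\le j\le r),\\
\tr\mb Y^j\to\beta_j\ \ (j=2,4,10).
\end{gathered}
\end{equation}
Then there are covers with $\tr\mb X_\omega^j-\tr\mb Y^j\to0$ for every $j$.
\end{lem}
\begin{IEEEproof}
Taking direct sums, we may assume $N\to\infty$.

\emph{Colors.} The polynomial $q(t)=t^2\prod_c(t-\sqrt{\omega_c})^2$ has degree $r$, and $\Phi_q$ vanishes on covers. Hence $\Phi_q(\mb Y)\to0$. On $[-\lambda,\lambda]$, it is at least a positive constant times the squared distance to its zero set. Round each off-diagonal entry of $\mb Y$ to a nearest zero of $q$, and set the diagonal to zero. The total squared change is $o(N)$, so only $o(N)$ rows change by more than $1$ in norm. Set those rows and their columns to zero. Since the rows of $\mb Y$ have norm at most $\lambda$, this is a further squared change of $o(N)$.

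The result $\mb Z$ is the matrix of a colored graph of bounded degree, with $\nf{\mb Y-\mb Z}\to0$. Both sequences have bounded operator norm, so their moments differ by $o(1)$. The numbers $\sqrt{\omega_c}$ are distinct and nonzero. Inverting a Vandermonde system therefore shows that each color has the same density in $\mb Z$ as in a cover, up to $o(1)$.

\emph{Types.} Let $d_x=\sum_yZ_{xy}^2$. Its average tends to $1$. As $\mb Z$ is nonnegative,
\[
\tr\mb Z^4\ge T_4/N=\frac2N\sum_xd_x^2-\Phi_4(\mb Z).
\]
It follows that $\sum_x(d_x-1)^2=o(N)$. Since $d_x$ takes finitely many values, $d_x=1$ for all but $o(N)$ vertices. By genericity, the colors at such a vertex form a star ${\rm st}(v)$, and we call $v$ its type. The density of the loop color $v$ shows that $N/|\mc V|+o(N)$ vertices have type $v$.

\emph{Folds.} Call an edge of color $e=vv'$ a fold if its ends have the same type, and let $N_e$ count these folds. Apart from $o(N)$ exceptions, the other edges of that color join types $v$ and $v'$. Applying Lemma~\ref{lem:ten} to $\mb Z$ and to covers, and subtracting, we get
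\[
\tr\mb Z^{10}\ge\frac{T_{10}}N=\beta_{10}+5\sum_{e=vv'}\frac{N_e}N\omega_e(\chi_v-\chi_{v'})^2+o(1).
\]
Hence $N_e=o(N)$ for every $e$.

Keep the same even number $N/|\mc V|+o(N)$ of vertices of each type, and delete the folds. Each color is now a partial matching of the required kind that misses $o(N)$ vertices. Complete these matchings arbitrarily. We have changed $o(N)$ vertices and edges of a graph of bounded degree, so each normalized trace changes by $o(1)$.
\end{IEEEproof}

\subsection{Games and fixed points}

A \emph{game} has a finite set of questions $q$, answers $a\in\{0,1\}^{\ell_q}$, a rational distribution $\mu$ on pairs of questions, and an acceptance predicate ${\sf D}$. A \emph{strategy} assigns to each $q$ commuting unitary involutions $\mb U_{q,1},\dots,\mb U_{q,\ell_q}$, all on one finite-dimensional space. With $\mb\Pi^q_a=\prod_i\frac12(\mb I+(-1)^{a_i}\mb U_{q,i})$, its value is
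\begin{equation}\label{eq:game}
\sum_{q,q',a,a'}\mu(q,q')\,{\sf D}(q,q',a,a')\tr\big(\mb\Pi^q_a\mb\Pi^{q'}_{a'}\big).
\end{equation}
We need the following part of the main theorem of \cite{bcv}.

\begin{lem}[{\cite[Thms.~1.1 and 2.31]{bcv}}]\label{lem:bcv}
From a Turing machine $M$ one can compute a game with these properties. If $M$ halts, some strategy consisting of signed permutation matrices has value $1$. If not, every strategy has value at most $1/2$.
\end{lem}

An \emph{approximate action} of a group $\Lambda$ is a sequence of maps $\sigma$ from $\Lambda$ to finite symmetric groups such that, for each $g,g'$, the permutations $\sigma(g)\sigma(g')$ and $\sigma(gg')$ differ on a fraction $o(1)$ of the points.

\begin{lem}\label{lem:group}
From $M$ one can compute a finitely presented group $\Lambda$, finitely many elements $g_i$, and nonzero rationals $a_i$ with these properties. If $M$ halts, some action on a finite set has $\sum_ia_i\fix\sigma(g_i)=1$. If not, every approximate action has $\limsup\sum_ia_i\fix\sigma(g_i)\le1/2$.
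\end{lem}
\begin{IEEEproof}
A strategy is a unitary representation $\mb U$ of the free product $\Lambda_0$ of the groups $\mathbb Z_2^{\ell_q}$. Expanding \eqref{eq:game} gives a finite rational combination $\sum_gc_g\tr\mb U(g)$. Let $\Lambda=\langle J\rangle\times\Lambda_0$, with $J$ of order two, and define the $a_i$ and $g_i$ by the expression
\begin{equation}\label{eq:fix}
\sum_gc_g\big(\fix\sigma(g)-\fix\sigma(Jg)\big).
\end{equation}
A signed permutation strategy acts on the signed basis vectors, with $J$ changing the sign, and \eqref{eq:fix} is then its value. For any action on $n$ points, the $(-1)$-eigenspace of $\sigma(J)$ has dimension $d\le n/2$. If $d=0$, then \eqref{eq:fix} is zero. Otherwise it is $2d/n$ times the value of the strategy on that eigenspace. This proves both claims for exact actions.

An approximate action can be corrected on a fraction $o(1)$ of the points. Set $\sigma(1)$ to the identity, and let $\sigma(J)$ fix all points of its cycles of length above two. For each $q$, consider the points at which $\sigma$ respects the whole multiplication table of the finite group $\langle J\rangle\times\mathbb Z_2^{\ell_q}$. They form a set of density $1-o(1)$ that is invariant under that group. Outside it, let $\mathbb Z_2^{\ell_q}$ act trivially and keep $\sigma(J)$. These actions agree on $J$, so they define an action of $\Lambda$. Each $\fix\sigma(g_i)$ changes by $o(1)$.
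\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prp:mom}}

\emph{The graph.} Triangulate the presentation complex of $\Lambda$. For each $i$, glue one end of a triangulated annulus along a closed edge path representing $g_i$. Use enough layers that the result is a simplicial complex. Give the free end $\gamma_i$ exactly $13$ edges if $a_i>0$, and $11$ edges if $a_i<0$. These \emph{test cycles} are vertex-disjoint, and the fundamental group is still $\Lambda$.

Subdivide each edge outside the test cycles into $14$ edges. Replace each two-dimensional face by a new vertex, joined to every vertex of its subdivided boundary by a new path of $6$ edges. Each boundary edge and the two paths at its ends form a $13$-cycle, which we call a \emph{relation cycle}. Call the resulting graph the core. Filling its relation cycles with discs recovers the complex.

The only cycles of length at most $13$ in the core are the test cycles and the relation cycles. Indeed, a cycle through the center of a face spends $12$ edges on two of its paths. It must close with one edge, which lies on the boundary of that face. A cycle through no center is a test cycle or contains an entire subdivided edge.

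Attach a pendant path of $7$ edges to each core vertex. The result is $\Gamma$, and its girth is at least $11$.

\emph{The weights.} Define $w_i>0$ by $w_i^{13}=a_i$ if $a_i>0$, and by $11w_i^{13}=-a_i$ otherwise. Choose a rational $\delta_0>0$ with $(\delta_0w_i)^2\le1/(2\lambda)$ for all $i$, and put $\delta=\delta_0/l$. The weighting $\omega^\circ$ gives $(\delta w_i)^2$ to the edges of $\gamma_i$ and $1/(2\lambda)$ to the other core edges. If the core edges at $v$ have total weight $d$, its pendant path gets the weights $1-d,d,\dots,1-d$, and the loop at the far end gets $d$. All other loops get weight zero.

For a test or relation cycle $\gamma$, let $\pi_\gamma=\prod_{e\in\gamma}\sqrt{\omega^\circ_e}$. Put $\kappa_\gamma=\pi_\gamma$ if it has length $13$, and $\kappa_\gamma=-\pi_\gamma\sum_{e\in\gamma}\omega^\circ_e$ if it has length $11$. Then $\kappa_{\gamma_i}=\delta^{13}a_i$. A relation cycle contains at most one test edge, so it has $\kappa_\gamma\ge c_0\delta$, with $c_0>0$ independent of $l$.

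\emph{The odd traces.} In a cover with $n$ points per fiber, discard the edges of weight zero. A cycle that enters the part above a pendant path has at least $15$ edges. So the cycles of length at most $13$ are the closed lifts of the test and relation cycles, and each $\gamma$ has $n\fix(\gamma)$ of them.

A closed walk of length $11$ traverses an $11$-cycle, and each such cycle contributes $22\pi_\gamma$ to the trace. A closed walk of length $13$ traverses a $13$-cycle, which contributes $26\pi_\gamma$, or an $11$-cycle with one backtracking pair inserted. That pair may use any edge meeting the cycle. Since all rows have unit norm, these walks contribute $26\pi_\gamma(11-\sum_{e\in\gamma}\omega^\circ_e)$. Therefore
\[
\tr\big(\mb X_{\omega^\circ}^{13}-13\mb X_{\omega^\circ}^{11}\big)=\frac{26}{|\mc V|}\sum_\gamma\kappa_\gamma\fix(\gamma).
\]
With $\sum'$ denoting a sum over relation cycles, define
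\[
{\rm val}(\mb Y)=\delta^{-13}\Big(\frac{|\mc V|}{26}\tr(\mb Y^{13}-13\mb Y^{11})-{\sum_\gamma}'\kappa_\gamma\Big).
\]
For every cover we have shown that
\begin{equation}\label{eq:val}
{\rm val}(\mb X_{\omega^\circ})=\sum_ia_i\fix(\gamma_i)-{\sum_\gamma}'\frac{\kappa_\gamma}{\delta^{13}}\big(1-\fix(\gamma)\big).
\end{equation}

\emph{The polytope.} The norm of $\mb X_\omega-\mb X_{\omega^\circ}$ is at most $\lambda\max_c|\sqrt{\omega_c}-\sqrt{\omega^\circ_c}|$. We can thus compute a rational generic $\omega$ such that
\[
|{\rm val}(\mb X_\omega)-{\rm val}(\mb X_{\omega^\circ})|\le1/12
\]
for all covers. Take $r$ from Lemma~\ref{lem:rigid}. Read a point of $[-1,1]^{r+4}$ as the moment vector of $\mb Y/\lambda$. Let $\mc T$ consist of the points for which the quantities in \eqref{eq:target} equal their stated limits and ${\rm val}(\mb Y)\ge5/6$. These are linear conditions.

\emph{If $M$ halts.} The action in Lemma~\ref{lem:group} gives an action of the fundamental group of $\Gamma$ in which the relation cycles are trivial. Realize it by matchings, using the identity along a spanning tree, and apply Lemma~\ref{lem:girth}. The resulting cover has value $1$ in \eqref{eq:val}, so $\mb m_r(\mb X_\omega/\lambda)\in\mc T\cap\mc K_r^+$.

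\emph{If $M$ does not halt.} We claim that, for large $l$, the value \eqref{eq:val} is at most $2/3$ for every cover. Otherwise take covers violating this along a sequence $l\to\infty$. The first sum is bounded, and $\kappa_\gamma/\delta^{13}\to\infty$ for each relation cycle, so $\fix(\gamma)\to1$ for these cycles. The same then holds for any fixed product of conjugates of them and of their inverses. Choosing one based closed walk for each element of $\Lambda$ thus gives an approximate action with $\fix\sigma(g_i)=\fix(\gamma_i)+o(1)$. The second sum in \eqref{eq:val} is nonnegative, so this contradicts Lemma~\ref{lem:group}.

Fix such a large $l$. All covers have ${\rm val}(\mb X_\omega)\le3/4$. A point of $\mc T\cap\mc K_r$ would give a sequence $\mb Y$ satisfying \eqref{eq:target} with $\lim{\rm val}(\mb Y)\ge5/6$. By Lemma~\ref{lem:rigid}, covers would attain the same limit, which is impossible.\hfill$\blacksquare$

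\section{Reductions}\label{sec:red}

We complete the proof of Theorem~\ref{thm:main} through the chain ${\tt Halt}\to{\tt MinEnergy}\to{\tt MaxRate}$.

\subsection{The intermediate program and its properties}

Let $b_0=\rho/(1+\rho)$. Fix a rational $\tau>0$ so small that $\mc I=[b_0-\tau,b_0+\tau]$ lies in $(0,1)$ and
\begin{equation}\label{eq:tau}
(1-\eta)^2<\frac b{\rho(1-b')}<(1+\eta)^2\quad\text{for all }b,b'\in\mc I .
\end{equation}
For rational polynomials $p$ and $f=\sum_{j\ge3}f_jt^j$ with $f_j\ge0$, define
\[
{\tt MinEnergy}(f,p):=\inf_{\mb B}\ \Phi_f(\mb B)+\tr p(\mb B),
\]
where $\mb B$ ranges over symmetric matrices of all sizes with spectrum in $\mc I$.

The restriction $f_j\ge0$ is forced by Lemma~\ref{lem:exp}, whose coefficients are squares. Adding a single term removes its effect on the matrices that we need.

\begin{lem}\label{lem:bound}
Given a rational linear functional $\mc L$ on $\mathbb R^{r+4}$, one can compute instances of ${\tt MinEnergy}$ whose values $E_n$, $n\ge r$, satisfy
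\[
E_n\le\inf_{\mc K_r^+}\mc L,\qquad\liminf_{n\to\infty}E_n\ge\min_{\mc K_r}\mc L .
\]
\end{lem}
\begin{IEEEproof}
Write
\[
\mc L(\mb m_r(\mb W))=\frac\vartheta N\sum_xW_{xx}^2+\Phi_q(\mb W)+\tr p_0(\mb W),
\]
where $q$ has only terms of degrees $3$ to $r$. Let the integer $a\ge1$ bound the moduli of the coefficients of $q(-t/\tau)$. The $n$th instance is
\begin{align*}
f(t)&=q(-t/\tau)+a\,t^3(1+t)^n,\\
p(t)&=p_0\big((b_0-t)/\tau\big)-f(b_0)-f'(b_0)(t-b_0).
\end{align*}
The coefficients of $f$ are nonnegative. The admissible matrices are exactly $\mb B=b_0\mb I-\tau\mb W$ with $\mb W$ a contraction. The objective minus $\mc L(\mb m_r(\mb W))$ equals
\begin{equation}\label{eq:diff}
\frac aN\sum_{x\ne y}B_{xy}^3(1+B_{xy})^n+\frac1N\sum_x\Delta_x,
\end{equation}
where
\begin{multline*}
\Delta_x=f(B_{xx})-f(b_0)-f'(b_0)(B_{xx}-b_0)\\
-q(W_{xx})-\vartheta W_{xx}^2 .
\end{multline*}
If $\mb W$ is nonnegative with zero diagonal, then $\Delta_x=0$ and $-1\le B_{xy}\le0$ for $x\ne y$. So \eqref{eq:diff} is nonpositive, which gives the first claim.

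For any contraction $\mb W$, we have
\[
\Delta_x\ge\big(\tfrac12\tau^2f''(b_0-\tau)-c_1\big)W_{xx}^2,
\]
with $c_1$ independent of $n$ and $\mb W$. This is nonnegative for large $n$, since $f''(b_0-\tau)\to\infty$. Also $t^3(1+t)^n\ge-t^2/n$ for $t\ge-1$, and $\sum_{x,y}B_{xy}^2\le N$. Hence \eqref{eq:diff} is at least $-a/n$ for large $n$, which gives the second claim.
\end{IEEEproof}

\subsection{Reduction of ${\tt Halt}$ to ${\tt MinEnergy}$}

\begin{algorithm}[t]
\caption{Reduction of {\tt Halt} to {\tt MinEnergy}}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE A Turing machine $M$. The two steps run in parallel.
\STATE Simulate $M$. If it stops, return ``halts''.
\STATE Dovetail over all $l$, all rational $\mc L$, all $n\ge r$ and all accuracies. Compute $\mc T$ by Proposition~\ref{prp:mom} and approximate $E_n$ by calling {\tt MinEnergy}. If this certifies $E_n>\max_{\mc T}\mc L$, return ``does not halt''.
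\end{algorithmic}
\end{algorithm}

\begin{prp}\label{prp:one}
Algorithm~\ref{alg:one} always terminates with the correct answer, with the convention $\max_\emptyset=-\infty$.
\end{prp}
\begin{IEEEproof}
If $M$ halts, then $\mc T$ meets $\mc K_r^+$ for every $l$. Lemma~\ref{lem:bound} gives $E_n\le\max_{\mc T}\mc L$, so only Step~1 can return. If $M$ does not halt, then for some $l$ the compact convex sets $\mc T$ and $\mc K_r$ are disjoint. Some rational $\mc L$ then satisfies $\min_{\mc K_r}\mc L>\max_{\mc T}\mc L$. By Lemma~\ref{lem:bound}, Step~2 returns.
\end{IEEEproof}

\subsection{Reduction of ${\tt MinEnergy}$ to ${\tt MaxRate}$}

\begin{algorithm}[t]
\caption{Reduction of {\tt MinEnergy} to {\tt MaxRate}}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Polynomials $f,p$ and an accuracy $\epsilon$.
\STATE Choose $m$ and a finite grid in $\mc I^m$.
\STATE For each grid point $\mb b$, choose an admissible rational $\mb H$ with $\mb b(\mb H)$ close to $\mb b$.
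\STATE Choose $u$ and then $\varepsilon$ to make the bound \eqref{eq:gap} small.
\STATE Choose a constellation $P_s$ close to $P_{\varepsilon,u}$ in $W_2$.
\STATE Return the minimum over the grid of\\ $2\varepsilon^{-2}\big(C-{\tt MaxRate}(\mb H,P_s)\big)+\frac1m\sum_ip(b_i)$.
\end{algorithmic}
\end{algorithm}

\begin{prp}\label{prp:two}
The choices in Algorithm~\ref{alg:two} can be made effectively so that its output is within $\epsilon$ of ${\tt MinEnergy}(f,p)$.
\end{prp}
\begin{IEEEproof}
We make the error of each step at most $\epsilon/5$.

\emph{Step 1.} Replacing $\mb B$ by the direct sum of $m$ copies leaves the objective unchanged. Split the sorted eigenvalues into $m$ consecutive groups of equal size, and replace each eigenvalue by the least one in its group. The ranges of the groups sum to at most $1$, so the matrix moves by at most $m^{-1/2}$ in $\nf{\cdot}$. By \eqref{eq:lip}, for a grid of mesh $\theta$, the minimum of $e(f,\mb b)+\frac1m\sum_ip(b_i)$ is within
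\[
\big(2f'(1)+\max\nolimits_{\mc I}|p'|\big)(m^{-1/2}+\theta)
\]
of ${\tt MinEnergy}(f,p)$.

\emph{Step 2.} Let $\bar b$ be the mean of the $b_i$. The gains given by $h_i^2=\bar b/(\rho(1-b_i))$ have $\nu=\rho/\bar b$ and $\mb b(\mb H)=\mb b$. They lie in $(1-\eta,1+\eta)$ by \eqref{eq:tau}. Approximate them by rationals in that interval, keeping $\mb b(\mb H)$ positive. The change in $e(f,\mb b)$ is controlled by \eqref{eq:lip}.

\emph{Step 3.} Polynomial multiples of $e^{-t^2/2}$ are dense in $L^2(\phi)$. Those orthogonal to $1,t,t^2$ are therefore dense in the orthogonal complement of these three functions. The orthogonality conditions are rational linear equations in the coefficients, so rational polynomials suffice. With $H_j$ the orthonormal Hermite polynomials, put $u_f=\sum_j\sqrt{f_j}H_j$. In $L^2(\phi)$,
\[
\sum_j|\hat u_j^2-f_j|\le\|u-u_f\|\,(\|u\|+\|u_f\|).
\]
Enumeration finds such a $u$ making the right side less than $\epsilon/10$. Compute a bound $K$ for it. Then choose a rational $\varepsilon\in(0,1/(2K)]$ making the other two terms of \eqref{eq:gap} sum to less than $\epsilon/10$.

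\emph{Steps 4 and 5.} The $W_2$ distance from a constellation to $P_{\varepsilon,u}$ is computable from the quantile functions. By Lemma~\ref{lem:w2}, enumeration finds a constellation that changes $R$ by less than $\varepsilon^2\epsilon/10$ for every admissible $\mb H$. Finally, evaluate $C$ and call ${\tt MaxRate}$, each with accuracy $\varepsilon^2\epsilon/20$.
\end{IEEEproof}

Propositions~\ref{prp:one} and \ref{prp:two} give ${\tt Halt}\to{\tt MaxRate}$, which completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For each fixed block length, the optimal mutual information of linear precoding can be computed. Its limit over long blocks cannot be computed from the channel and the constellation, even for independent scalar symbols and a nearly flat memoryless channel. In the instances that prove this, waterfilling on the channel eigenvectors is optimal to the order that matters, and only the minimization over $\mb V$ in \eqref{eq:e} remains. This confirms, for long blocks, the view of \cite{pp} that the right singular vectors carry the difficulty of the problem.

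The constellations in the proof approximate asymmetric perturbations of the Gaussian law and vary with the instance. We have not settled whether the optimal rate is computable for symmetric constellations, or for a fixed one such as BPSK.

\end{document}
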